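\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof that almost all biquadratic minimum functions need five energy storage elements in an RLC realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hughes determined the least number of energy storage elements in a resistor, inductor, capacitor (RLC) network whose impedance is a given biquadratic minimum function. The number is five, except on six explicit families where it is three or four. His proof classifies the candidate networks and then locates their pole-zero cancellations with nested resultants. We give a short, self-contained proof of the whole result, including the exceptional families and the bound of two resistors. It rests on one observation: in every RLC realization of a biquadratic minimum function $H$, the forced response at the minimum frequency stores mean electric and magnetic energy in the ratio $\sqrt{H(0)/H(\infty)}$. A realization with at most four energy storage elements reduces to a bridge in which this ratio can be read off. The exceptional families then follow from one first-order expansion at zero frequency.
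\end{abstract}

\begin{IEEEkeywords}
Network synthesis, positive-real, minimum function, minimal realization, stored energy.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{P}{assive} network synthesis rests on two classical results. Brune \cite{Brune} showed that passive impedances are positive-real (PR), and Bott and Duffin \cite{BD} realized every PR function with resistors, inductors and capacitors alone (an RLC network). Doing without transformers is expensive in inductors and capacitors, the \emph{energy storage elements}. The biquadratic minimum functions are the standard example. Their McMillan degree is two, but the Bott-Duffin procedure spends six storage elements on them. The refinement by Reza, Pantell, Fialkow and Gerst (RPFG) \cite{Reza,Pantell,FG} still spends five. The same counts apply to springs and inerters in mechanical networks \cite{Smith}.

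Seshu \cite{Seshu} studied realizations of these functions with at most seven elements in total (see also the correction in \cite{Foster}). Hughes and Smith \cite{HS14} proved that six storage elements are needed in a series-parallel network. Hughes \cite[Theorems 4--6]{Hughes} then found the exact minimum over all RLC networks, with any number of resistors. His is the only proof known to us. It draws on a theory of network trajectories \cite{HS15,Thesis}, lemmas from \cite{HS14}, a catalogue of small graphs and the Cauer forms to reach six families of networks. Two families have too few resistors. For the other four, Sylvester determinants decide when the impedance drops to degree two, and three of these cases need resultants of factors of such determinants.

The purpose of this paper is to prove the same theorem directly. We keep Hughes's idea of examining which elements carry current at the minimum frequency. What we add is that the impedance also fixes \emph{how much energy} the inductors and the capacitors store at that frequency. This replaces the search for cancellations, and none of the tools just listed is required. The classification for minimum functions of higher degree \cite[Theorems 7 and 8]{Hughes}, an intermediate step in the original proof, is neither used nor reproved.

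The paper is arranged as follows. Section \ref{sec:prelim} sets up the network equations and normalizes the impedance. Section \ref{sec:real} verifies the networks which attain the bounds. The main theorem is stated in Section \ref{sec:main}. Three lemmas follow in Section \ref{sec:lemmas}, and the proof is completed in Section \ref{sec:proof}. The appendix recalls the standard network transformations.

We write $j$ for the imaginary unit, and $\Re(z)$ and $z^{*}$ for the real part and conjugate of $z$. A real rational function is PR if it is analytic, with non-negative real part, in the open right half plane. A prime on a function denotes its derivative.

\section{RLC networks and minimum functions}
\label{sec:prelim}

An RLC network $N$ is a finite connected graph with two distinct terminals. Each edge $e$ is an element whose impedance $Z_e(s)$ is $R$, $Ls$ or $1/(Cs)$, with $R,L,C>0$. An additional edge, the \emph{source}, drives a unit current into one terminal and out of the other, which is held at potential zero.

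For $\Re(s)>0$, the nodal admittance matrix has positive definite Hermitian part. Kirchhoff's laws therefore determine the potentials and the currents $i_e(s)$ uniquely, as rational functions of $s$. The potential of the first terminal is the \emph{impedance} $H(s)$, and we say that $N$ \emph{realizes} $H$. Multiplying the voltage across each element by $i_e^{*}$, summing, and applying the current law at each vertex gives the familiar identity \cite{Brune,Tellegen}
\begin{equation}
H(s)=\sum_e Z_e(s)\,|i_e(s)|^2, \qquad \Re(s)>0.
\label{eq:power}
\end{equation}

\begin{definition}
A \emph{minimum function} is a non-zero PR function $H$ without poles or zeros on $j\mathbb{R}\cup\{\infty\}$ such that $\Re(H(j\omega_0))=0$ for some $\omega_0>0$, called a \emph{minimum frequency}. It is \emph{biquadratic} if it has McMillan degree two.
\end{definition}

The following parametrization is due to Seshu \cite{Seshu}. We use the letters of \cite{Hughes}.

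\begin{lemma}
\label{lem:param}
Every biquadratic minimum function can be written as
\begin{equation}
H(s)=K\,\frac{s^2+\frac{\omega_0(1-W)F}{W}s+\omega_0^2W}{s^2+\frac{\omega_0(1-W)}{F}s+\frac{\omega_0^2}{W}},
\label{eq:param}
\end{equation}
where $K,\omega_0,W>0$ and $(1-W)F>0$.
\end{lemma}

\begin{IEEEproof}
The poles and zeros lie in the open left half plane, so $H(\omega_0s)=K(s^2+as+W)/(s^2+bs+d)$ with all constants positive. At $s=j\omega$ the real part has the sign of $(W-\omega^2)(d-\omega^2)+ab\omega^2$. This expression is non-negative and vanishes at $\omega=1$, so it equals $(\omega^2-1)^2$. Hence $d=1/W$ and $ab=(1-W)^2/W$. In particular $W\neq1$, and we put $F=(1-W)/b$.
\end{IEEEproof}

By scaling impedance and frequency, we may take $KW=\omega_0=1$. With $x:=F/W$ and $\phi:=1-W$, the function becomes
\begin{equation}
H_{W,x}(s)=\frac{p(s)}{q(s)}:=\frac{s^2+\phi xs+W}{Ws^2+\phi s/x+1}.
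\label{eq:norm}
\end{equation}
This family has the two symmetries
\begin{equation}
\begin{aligned}
H_{W,x}(1/s)&=H_{1/W,-x}(s),\\
1/H_{W,x}(1/s)&=H_{W,1/x}(s).
\end{aligned}
\label{eq:sym}
\end{equation}
If $N$ realizes $H_{W,x}$, then its frequency inverse $N^{i}$ realizes the first of these functions. If $N$ is planar, then the frequency inverse $N^{di}$ of its dual realizes the second (see the appendix).

The first symmetry lets us assume that
\[
H=H_{W,x},\qquad 0<W<1,\qquad x>0,
\]
and we do so from now on, except in the statement of Theorem \ref{thm:main}. From \eqref{eq:norm},
\begin{equation}
H(0)=W,\quad H(\infty)=\frac1W,\quad H'(0)=\phi\Big(x-\frac Wx\Big).
\label{eq:ends}
\end{equation}
Also $p-xsq=W(s^2+1)(1-xs)$ and $q(j)=j\phi(1-jx)/x$, so
\begin{equation}
H(j)=jx,\qquad H'(j)=x+2Wx/\phi.
\label{eq:atj}
\end{equation}

\section{RLC network realizations}
\label{sec:real}

Tables \ref{tab:bridge} and \ref{tab:five} define four planar networks with terminals $0$ and $3$. Each has two resistors, and the number in its subscript is its number of storage elements. In Table \ref{tab:five} we use the positive constants
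\[
k:=\frac{\phi}{W}\Big(x+\frac1x\Big),\qquad c:=x+k,\qquad \ell:=k+\frac{k}{xc}.
\]

No novelty is claimed for these networks. Bridge realizations with three and four storage elements are given in \cite{Hughes}, and $M_{5a}$ is an RPFG network. We credit $M_{5b}$ to Hughes, on the strength of his report that the RPFG networks and his alternatives are the only seven-element realizations of certain biquadratic minimum functions \cite[Section IV]{Hughes}. The tables are verified here without reference to the diagrams of that paper.

\begin{table}[!t]
\caption{The bridges $M_3$ (upper block) and $M_4$ (lower block)}
\label{tab:bridge}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccc}
\hline
Branch & Impedance & Current\\
\hline
$0\to1$ and $2\to3$ & $xs$ & $s+x$\\
$1\to2$ & $x/s$ & $s(1-xs)$\\
$0\to2$ and $1\to3$ & $1$ & $x(s^2+1)$\\
\hline
$0\to1$ & $Wxs/\phi+\phi/(xs)$ & $Ws(\phi s+x)$\\
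$1\to2$ & $x/s$ & $Ws^2(\phi-xs)$\\
$2\to3$ & $xs$ & $(1-W^2)s^2+Wxs+\phi$\\
$0\to2$ & $W$ & $(s^2+1)(Wxs+\phi)$\\
$1\to3$ & $(1-W^2)/W$ & $Wxs(s^2+1)$\\
\hline
\end{tabular}
\end{table}

\begin{table}[!t]
\caption{The networks $M_{5a}$ and $M_{5b}$}
\label{tab:five}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
\hline
Network & Branch & Impedance & Current\\
\hline
both & $0\to2$ & $1/W$ & $xs(s^2+1)$\\
 & $1\to3$ & $W$ & $(s^2+1)/W$\\
 & $0\to1$ & $xs$ & $ks+(s^2+1)/W$\\
 & $2\to4$ & $\ell/s$ & $xs^3$\\
 & $4\to3$ & $1/(cs)$ & $xs^3+cs$\\
\hline
$M_{5a}$ & $1\to4$ & $s/c$ & $ks$\\
 & $2\to4$ & $\ell s$ & $xs$\\
\hline
$M_{5b}$ & $1\to4$ & $ks/c^2$ & $cs$\\
 & $2\to1$ & $ks$ & $xs$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{thm:real}
Let $0<W<1$ and $x>0$. Then $H_{W,x}$ is realized by $M_3$ if $W=1/2$, by $M_4$ if $(2W-1)x^2=\phi^2$, and by $M_{5a}$ and $M_{5b}$ in all cases.
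\end{theorem}

\begin{IEEEproof}
The tabulated currents satisfy the current law at every non-terminal vertex. We check the voltage law, and find the corresponding source current $I$ and voltage $V$.

In $M_3$, the voltages along $0\to1\to2$, $0\to2$, $1\to2\to3$ and $1\to3$ all equal $x(s^2+1)$. For $W=1/2$ we have $I=2xq$ and $V=2xp$.

In $M_4$, the voltages along $1\to2\to3$ and $1\to3$ both equal $(1-W^2)xs(s^2+1)$. The hypothesis can be written as $Wx^2/\phi=x^2+\phi$, or as $\phi^2/x=(W-\phi)x$. Hence the voltage along $0\to1$ is
\[
W\big(Wxs^3+(x^2+\phi)s^2+(W-\phi)xs+\phi\big).
\]
Adding the voltage $Wxs(\phi-xs)$ along $1\to2$ gives $W(s^2+1)(Wxs+\phi)$, which is the voltage along $0\to2$. The same two identities give $I=(xs+\phi)q$ and $V=(xs+\phi)p$.

In $M_{5a}$ and $M_{5b}$, the voltages are the differences of the potentials
\begin{gather*}
u_3=0,\qquad u_1=s^2+1,\qquad u_4=xs^2/c+1,\\
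u_2=u_1+kxs^2,\qquad u_0=u_2+xsu_1/W,
\end{gather*}
since $u_1-u_4=ks^2/c$ and $u_2-u_4=x\ell s^2$. Using $Wc=x+\phi/x$ and $W(1+kx)=1+\phi x^2$, we obtain $I=(xs+1)q/W$ and $V=(xs+1)p/W$.

In every case $V/I=p/q$.
\end{IEEEproof}

\section{RLC realizations and minimality}
\label{sec:main}

We can now state the theorem, which combines Theorems 4--6 of \cite{Hughes}.

\begin{theorem}[Hughes]
\label{thm:main}
Let $H$ be a biquadratic minimum function, written as in \eqref{eq:param}, and consider the conditions
\begin{enumerate}[label=\upshape(\alph*)]
\item $W=1/2$ and $F>0$;
\item $W=2$ and $F<0$;
\item $1/2<W<1$ and $F=W\sqrt{2W-1}/(1-W)$;
\item $1<W<2$ and $F=(1-W)\sqrt{W/(2-W)}$;
\item $1<W<2$ and $F=\sqrt{W^3(2-W)}/(1-W)$;
\item $1/2<W<1$ and $F=W(1-W)/\sqrt{2W-1}$.
\end{enumerate}
The least number of energy storage elements in an RLC realization of $H$ is three if \textup{(a)} or \textup{(b)} holds, four if one of \textup{(c)--(f)} holds, and five otherwise. Every RLC realization of $H$ has at least two resistors. Both minima are attained at once by a network from Section \ref{sec:real}, up to scaling, frequency inversion and duality.
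\end{theorem}

The proof is in Section \ref{sec:proof}, and it runs as follows. Lemma \ref{lem:ends} shows that two resistors are needed, and excludes some degenerate connections. Lemma \ref{lem:energy} identifies $W$ as a ratio of stored energies. Lemma \ref{lem:bridge} shows that, with at most four storage elements, the current at the minimum frequency passes in turn through three reactances $x,-x,x$. If these are single elements, then the energy ratio is $1/2$, whatever else the network contains. Otherwise only one network remains, up to symmetry, and $H'(0)$ supplies the last equation.

Several ingredients come from earlier work. The two-resistor argument follows \cite[Section VI]{Hughes}. The use of blocked elements, and the count which opens the proof of Lemma \ref{lem:bridge}, follow \cite[Lemmas 9 and 11]{Hughes}. The relation between stored energy and the slope of a reactance is classical for lossless networks (see, e.g., \cite{Nedlin}). Lemma \ref{lem:energy} applies it to a lossy network at the one frequency where nothing is dissipated.

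\section{Stored energy and network structure}
\label{sec:lemmas}

Throughout this section, $N$ is an RLC network which realizes $H=H_{W,x}$, with $0<W<1$ and $x>0$. A \emph{chain} is a single storage element, or several in series.

\begin{lemma}
\label{lem:ends}
The following hold.
\begin{enumerate}[label=\arabic*., ref=\arabic*]
\item \label{it:dc} The capacitor currents vanish at $s=0$. Shorting the inductors and deleting the capacitors leaves the resistance $W$ between the terminals. Shorting the capacitors and deleting the inductors leaves the resistance $1/W$.
\item \label{it:two} $N$ has at least two resistors.
\item \label{it:chain} No chain is in series or in parallel with the source.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For real $s>0$, every $Z_e(s)$ is positive. Each non-terminal potential is then a weighted mean of its neighbors, so all potentials lie in $[0,H(s)]$. The elements crossing any intermediate level of potential all carry current downwards, with total $1$, so $|i_e(s)|\le1$. These rational functions therefore have finite limits as $s\to0$. The limits satisfy Kirchhoff's laws, with no voltage across an inductor and no current in a capacitor. The same argument applies as $s\to\infty$ with the two types exchanged. Part \ref{it:dc} now follows from \eqref{eq:ends}.

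A network with at most one resistor cannot produce two different finite non-zero resistances in this way. Since $W\ne1/W$, part \ref{it:two} follows.

A chain has impedance $Z=\alpha s+\beta/s$, with $\alpha,\beta\ge0$ not both zero. In series with the source it carries unit current, and \eqref{eq:power} gives $\Re(H)\ge\Re(Z)$. In parallel it carries the current $H/Z$, and \eqref{eq:power} gives $\Re(1/H)\ge\Re(1/Z)$. But $H$ and $1/H$ are bounded in the right half plane, whereas $\Re(Z)$ and $\Re(1/Z)$ are not. This proves part \ref{it:chain}.
\end{IEEEproof}

For a storage element, write $Z_e(j)=jX_e$. Thus $X_e=L$ for an inductor and $X_e=-1/C$ for a capacitor.

\begin{lemma}
\label{lem:energy}
No current $i_e$ has a pole at $s=j$, and the resistor currents vanish there. Let $E_L$ and $E_C$ be the sums of $|X_e|\,|i_e(j)|^2$ over the inductors and over the capacitors, respectively. Then
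\begin{equation}
E_C/E_L=W.
\label{eq:ratio}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $\epsilon>0$, equation \eqref{eq:power} gives
\[
\frac{\Re(H(j+\epsilon))}{\epsilon}=\sum_e\frac{\Re(Z_e(j+\epsilon))}{\epsilon}\,|i_e(j+\epsilon)|^2 .
\]
As $\epsilon\to0$, the left side tends to $x+2Wx/\phi$, by \eqref{eq:atj}. The terms on the right are non-negative, so each is bounded. The coefficient of $|i_e|^2$ tends to $|X_e|>0$ for a storage element, and equals $R/\epsilon$ for a resistor. Hence no $i_e$ has a pole at $j$, and the resistor currents vanish at $j$. Being rational, the resistor currents are $O(\epsilon)$, so their terms tend to zero. Therefore
\[
E_L+E_C=x+2Wx/\phi .
\]
Letting $s\to j$ in \eqref{eq:power} itself gives $E_L-E_C=x$. Thus $E_C=Wx/\phi$ and $E_L=x/\phi$.
\end{IEEEproof}

Up to a common factor, $E_L$ and $E_C$ are the mean magnetic and electric energies of the forced response at the minimum frequency.

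Call an element \emph{blocked} if $i_e(j)=0$. Since $Z_e(j)$ is finite and non-zero, an element is blocked exactly when its ends have equal potential at $s=j$. All resistors are blocked, and blocked elements contribute nothing to $E_L$ or $E_C$.

\begin{figure}[!t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1.5pt},font=\small]
\node[v] (n0) at (0,0) {$0$};
\node[v] (n1) at (2.4,1.1) {$1$};
\node[v] (n2) at (2.4,-1.1) {$2$};
\node[v] (n3) at (4.8,0) {$3$};
\draw[thick,->] (n0) -- node[above left] {$jx$} (n1);
\draw[thick,->] (n1) -- node[right] {$-jx$} (n2);
\draw[thick,->] (n2) -- node[below right] {$jx$} (n3);
\draw[dashed] (n0) -- node[below left] {link} (n2);
\draw[dashed] (n1) -- node[above right] {link} (n3);
\draw[->] (-0.9,0) -- (n0);
\draw[->] (n3) -- (5.7,0);
\end{tikzpicture}
\caption{The bridge of Lemma \ref{lem:bridge}. The arms are solid, and are labelled with their voltages at $s=j$.}
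\label{fig:bridge}
\end{figure}

\begin{lemma}
\label{lem:bridge}
Let $N$ have at most four storage elements. After deleting parts attached at a single vertex, $N$ is a bridge with terminals $0$ and $3$ (Fig.~\ref{fig:bridge}), consisting of
\begin{enumerate}[label=\arabic*.]
\item two \emph{links}, from $0$ to $2$ and from $1$ to $3$, which are two-terminal networks of blocked elements; and
\item three \emph{arms}, $0\to1$, $1\to2$ and $2\to3$, each a single storage element, except that one arm may be two storage elements in series or in parallel.
\end{enumerate}
At $s=j$ the arms carry unit current, and their voltages are $jx$, $-jx$ and $jx$, respectively.
\end{lemma}

\begin{IEEEproof}
Let $G$ be the graph formed by the source and the unblocked elements. It has at most five edges. At $s=j$, each of these edges joins vertices of different potential. Each also carries a non-zero current, so by the current law it lies on a circuit of $G$. In particular, every vertex of $G$ meets at least two edges of $G$, and $G$ has at most five vertices.

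Consider a connected component of the graph of blocked elements. It meets the rest of the network only at vertices of $G$, say at $m$ of them. These have equal potential, so no two are adjacent in $G$, and together they meet at least $2m$ edges of $G$. Hence $m\le2$. We delete the components with $m=1$, which do not affect the impedance. The others are two-terminal networks, which we call links. Different links share no vertex, and
\begin{equation}
\text{the ends of a link meet at least four edges of $G$.}
\label{eq:four}
\end{equation}

\textbf{There are exactly two links.}\quad There are at most two, since $G$ has at most five vertices. There is at least one, since $N$ has a resistor. Suppose there is only one. It must contain a storage element, for otherwise it could be replaced by a single resistor, contrary to Lemma \ref{lem:ends}. By \eqref{eq:four}, $G$ then has exactly four edges, each with exactly one end on the link. A circuit through the source therefore has even length, and length two is excluded by part \ref{it:chain} of Lemma \ref{lem:ends}. So $G$ is a quadrilateral. The terminal which is not on the link then meets only the source and one storage element. These are in series, contrary to the same lemma.

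\textbf{The links are the diagonals of a quadrilateral.}\quad Let $P$ and $Q$ be the pairs of ends of the two links. By \eqref{eq:four}, at most one edge of $G$ misses $P$, and at most one misses $Q$. So if $G$ has a fifth vertex, that vertex meets exactly two edges, one leading to $P$ and one to $Q$. It lies on no link, so these two edges are in series, and by Lemma \ref{lem:ends} neither is the source. Regard this chain as one branch, and every other edge of $G$ as a branch by itself.

Every branch now joins $P$ to $Q$. A circuit through the source thus has two or four branches, and Lemma \ref{lem:ends} again excludes two. Number its vertices $0,1,2,3$ in order, with the source current entering at $0$ and leaving at $3$. Then the links join $0$ to $2$ and $1$ to $3$. At most one edge of $G$ remains, and none remains if there is a fifth vertex. A remaining edge joins $P$ to $Q$, so it is parallel to a side of the quadrilateral. By Lemma \ref{lem:ends}, that side is not the source.

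Finally, the links are blocked. So at $s=j$ the unit current passes through all three arms, vertices $0$ and $2$ have potential $H(j)=jx$, and vertices $1$ and $3$ have potential zero.
\end{IEEEproof}

\section{Realizations with at most four energy storage elements}
\label{sec:proof}

It remains to evaluate \eqref{eq:ratio} on the bridge.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Scaling leaves $W$ and $F$ unchanged. The map $(W,x)\mapsto(1/W,-x)$ in \eqref{eq:sym} exchanges (a) with (b), (c) with (e), and (f) with (d). So we may take $H=H_{W,x}$ with $0<W<1$ and $x>0$. The conditions which can then occur are
\begin{align*}
\text{(a)}\quad & W=1/2,\\
\text{(f)}\quad & (2W-1)\,x^2=\phi^2,\\
\text{(c)}\quad & (2W-1)/x^2=\phi^2.
\end{align*}

By Theorem \ref{thm:real}, $H$ is realized by $M_3$ in case (a) and by $M_4$ in case (f). In case (c) it is realized by $M_4^{di}$, where $M_4$ is formed with $1/x$ in place of $x$. In every case it is realized by $M_{5a}$ and $M_{5b}$, and, with the same substitution, by $M_{5a}^{di}$ and $M_{5b}^{di}$. All of these networks have two resistors, which is the least possible number by Lemma \ref{lem:ends}.

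Conversely, let $N$ realize $H$ with at most four storage elements. By Lemma \ref{lem:bridge} it has at least three, and we may take it to be the bridge described there. If an arm consists of two elements of the same type, we merge them. There are then two cases.

\textbf{Case 1: every arm is a single element.}\quad This includes every $N$ with exactly three storage elements. The arms have reactances $x,-x,x$ and carry unit current at $s=j$, and all other elements are blocked. Hence $E_L=2x$ and $E_C=x$, and \eqref{eq:ratio} gives $W=1/2$. So (a) holds.

\textbf{Case 2: one arm has an inductor and a capacitor.}\quad All four storage elements are now in the arms. We may therefore replace the links by single resistors, $R_1$ from $0$ to $2$ and $R_2$ from $1$ to $3$. The network $N^{di}$ is a bridge of the same kind, with series and parallel exchanged in the two-element arm (see the appendix). Passing to $N^{di}$ replaces $x$ by $1/x$, and so exchanges (c) and (f). It is thus enough to prove (f) when the two elements are in series.

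They are not in the middle arm. If they were, the outer arms would be inductors, and deleting the inductors would separate the terminals, contrary to part \ref{it:dc} of Lemma \ref{lem:ends}. Exchanging the terminals if necessary, we may suppose they are in the arm $0\to1$. By Lemma \ref{lem:bridge}, the impedances of the arms are then
\[
Z=(x+y)s+y/s,\qquad x/s,\qquad xs,
\]
for some $y>0$. Hence \eqref{eq:ratio} reads $W=(x+y)/(2x+y)$, that is,
\begin{equation}
\phi y=(2W-1)x.
\label{eq:y}
\end{equation}

Let $a(s)$ and $b(s)$ be the currents in the arms $0\to1$ and $1\to2$. Kirchhoff's laws give
\begin{align}
R_2(a-b)&=xb/s+xs(1-a+b),\label{eq:k1}\\
R_1(1-a)&=Za+xb/s,\label{eq:k2}\\
H&=R_1(1-a)+xs(1-a+b).\label{eq:k3}
\end{align}
We expand these at $s=0$. Both $a$ and $b$ are capacitor currents, so they are $O(s)$ by Lemma \ref{lem:ends}. Then \eqref{eq:k1} gives $b/s=O(s)$, so \eqref{eq:k2} gives $a=R_1s/y+O(s^2)$, and \eqref{eq:k3} gives
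\[
H(s)=R_1+(x-R_1^2/y)\,s+O(s^2).
\]
Comparison with \eqref{eq:ends} yields $R_1=W$ and $x-W^2/y=\phi(x-W/x)$, that is, $(x^2+\phi)\,y=Wx$. By \eqref{eq:y}, this becomes $(2W-1)(x^2+\phi)=W\phi$, or
\[
(2W-1)\,x^2=\phi^2 .
\]
So (f) holds.

We have shown that at least three storage elements are needed, that three force (a), and that four force (a), (c) or (f). Conditions (c) and (f) each exclude (a), so the realizations listed at the start of the proof are minimal in their respective cases.
\end{IEEEproof}

\section{Conclusions}

We have reproved Hughes's determination of the least numbers of energy storage elements and resistors in an RLC realization of a biquadratic minimum function. The impedance prescribes the ratio $W$ of electric to magnetic energy at the minimum frequency, and a network with at most four storage elements has little freedom to meet it. Three single-element arms give the ratio $1/2$ or $2$, and a fourth storage element in a link cannot change this. A fourth element in an arm makes the ratio adjustable, but the slope of the impedance at zero frequency then ties $F$ to $W$.

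\appendix[Network transformations]

We use three standard operations (see \cite{SR} for planar duality). Each preserves the number of resistors and the number of storage elements.

\emph{Scaling.} For $\alpha,\beta>0$, replacing every $Z_e(s)$ by $\alpha Z_e(\beta s)$ replaces $H(s)$ by $\alpha H(\beta s)$.

\emph{Frequency inversion.} Replacing every $Z_e(s)$ by $Z_e(1/s)$ exchanges inductors and capacitors. It gives a network $N^{i}$ with impedance $H(1/s)$.

\emph{Duality.} Call $N$ planar if its graph, including the source, is planar. Give the edge dual to $e$ the impedance $1/Z_e$, and let the edge dual to the source be the new source. This exchanges currents with voltages, and the current law with the voltage law, so the dual network has impedance $1/H(s)$. Its frequency inverse $N^{di}$ has impedance $1/H(1/s)$.

Duality exchanges series and parallel pairs of elements. The source, arms and links in Fig.~\ref{fig:bridge} form the edges of a tetrahedron. Its dual is again a tetrahedron, and opposite edges correspond to opposite edges. So in the dual the two links are again opposite, as are the source and the middle arm, and we obtain a bridge of the same form.

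\begin{thebibliography}{99}

\bibitem{Brune}
O.~Brune, ``Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency,'' \emph{J. Math. Phys.}, vol.~10, pp. 191--236, 1931.

\bibitem{BD}
R.~Bott and R.~J. Duffin, ``Impedance synthesis without use of transformers,'' \emph{J. Appl. Phys.}, vol.~20, p. 816, 1949.

\bibitem{Reza}
F.~M. Reza, ``Synthesis without ideal transformers,'' \emph{J. Appl. Phys.}, vol.~25, pp. 807--808, 1954.

\bibitem{Pantell}
R.~H. Pantell, ``A new method of driving point impedance synthesis,'' \emph{Proc. IRE}, vol.~42, p. 861, 1954.

\bibitem{FG}
A.~Fialkow and I.~Gerst, ``Impedance synthesis without mutual coupling,'' \emph{Quart. Appl. Math.}, vol.~12, pp. 420--422, 1955.

\bibitem{Smith}
M.~C. Smith, ``Synthesis of mechanical networks: the inerter,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~10, pp. 1648--1662, 2002.

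\bibitem{Seshu}
S.~Seshu, ``Minimal realizations of the biquadratic minimum function,'' \emph{IRE Trans. Circuit Theory}, vol.~6, no.~4, pp. 345--350, 1959.

\bibitem{Foster}
R.~M. Foster, ``Minimum biquadratic impedances,'' \emph{IEEE Trans. Circuit Theory}, vol.~10, no.~4, p. 527, 1963.

\bibitem{HS14}
T.~H. Hughes and M.~C. Smith, ``On the minimality and uniqueness of the Bott-Duffin realization procedure,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~7, pp. 1858--1873, 2014.

\bibitem{Hughes}
T.~H. Hughes, ``Why RLC realizations of certain impedances need many more energy storage elements than expected,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~9, pp. 4333--4346, 2017, arXiv:1611.06258.

\bibitem{HS15}
T.~H. Hughes and M.~C. Smith, ``Controllability of linear passive network behaviors,'' \emph{Systems and Control Letters}, doi:10.1016/j.sysconle.2015.09.011.

\bibitem{Thesis}
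T.~H. Hughes, ``On the synthesis of passive networks without transformers,'' Ph.D. dissertation, University of Cambridge, 2014.

\bibitem{Tellegen}
B.~D.~H. Tellegen, ``A general network theorem, with applications,'' \emph{Philips Res. Rep.}, vol.~7, pp. 259--269, 1952.

\bibitem{Nedlin}
G.~Nedlin, ``Energy in lossless and low-loss networks, and Foster's reactance theorem,'' \emph{IEEE Trans. Circuits Syst.}, vol.~36, no.~4, pp. 561--567, 1989.

\bibitem{SR}
S.~Seshu and M.~B. Reed, \emph{Linear Graphs and Electrical Networks}. Addison-Wesley, 1961.

\end{thebibliography}

\end{document}
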